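# A SHORT PROOF OF THE OPTIMAL RESOURCE ALLOCATION FOR TYPE-II HARQ BASED OFDMA NETWORKS UNDER RATE AND POWER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit sum power minimization in Orthogonal Frequency Division Multiple Access (OFDMA) networks with Type-II Hybrid Automatic Repeat reQuest (HARQ) and per-link goodput and power constraints. For statistical Channel State Information (CSI), fixed Modulation and Coding Schemes (MCSs) and power-law bounds on the packet error probabilities, Ksairi, Ciblat and Le Martret obtained the optimal allocation by geometric programming. We prove their theorem from one geometric series, which shows that the bandwidth and the power needed by a link are both convex in its Signal-to-Noise Ratio (SNR). The proof uses only one-variable calculus and covers every feasible instance. It also corrects one detail: the multiplier in their theorem need not be unique when the feasibility condition holds with equality, although the optimal allocation remains unique.

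## 1. INTRODUCTION

Type-II HARQ makes a fading link reliable by decoding successive transmissions of a packet jointly. When several such links share an OFDMA band, each one can trade bandwidth for power: a higher SNR means fewer retransmissions, and hence fewer subcarriers for the same goodput. In an ad hoc network, the resource manager has to settle this trade-off from channel statistics alone. The optimal way of doing so, for fixed MCSs and power-law error bounds, is given by Theorem 1 of Ksairi, Ciblat and Le Martret [1]. That theorem is the subject of this article.

In the literature, the problem was treated for Type-I HARQ in [2] and for Type-II HARQ with goodput constraints in [3]. Per-link power constraints were added in [1], and the journal article [4] also considers per-node constraints. In [1], the problem is written as a geometric program and made convex by a logarithmic change of variables. Slater's condition is then invoked, and the Karush-Kuhn-Tucker (KKT) system, which has $2K+1$ multipliers for $K$ links, is solved by elimination. The monotonicity properties needed along the way are stated there without proof. Our comparison is with that argument, since we have consulted [3, 4] only in abstract.

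Two of the ideas used below are classical. Certifying an allocation by pricing the shared resource is due to Everett [5]. Clipping an unconstrained minimizer is standard in separable convex allocation [6, 7], and is applied to the energy-optimal SNR of a single link in [8]. *Our contribution is to show that the bandwidth and the power of a Type-II HARQ link are convex in the SNR itself, and to derive the whole theorem of [1] from this fact.* Each power constraint then becomes an upper bound on the SNR, and one price replaces the KKT system. No result of [1]-[8] is used in the proof.

## 2. SYSTEM MODEL

We keep the model of [1]. There are $K$ links. Link $k$ receives a fraction $\gamma_k$ of the subcarriers and spends an energy $E_k$ per symbol. Its power is thus proportional to $\gamma_kE_k$, and its average SNR is $G_kE_k$, where $G_k$ is its gain-to-noise ratio. Its MCS has $m_k$ bits per symbol and initial code rate $R_k$.

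A packet is sent at most $L$ times. At SNR $x$, the error probability after $l$ transmissions is bounded by $g_{k,l}x^{-d_{k,l}}$. The exponents are Hamming distances, so $d_{k,l}\ge1$. These bounds lead to the goodput expression

$$
\eta_k(\gamma,E)\overset{\rm def}{=}m_kR_k\,\gamma\,\frac{1-g_{k,L}(G_kE)^{-d_{k,L}}}{1+\sum_{l=1}^{L-1}g_{k,l}(G_kE)^{-d_{k,l}}}. \tag{1}
$$

Link $k$ has a goodput target $\eta_k^{(0)}$ and a power limit $Q_k^{(0)}$. All these constants are positive, and we write $a_k\overset{\rm def}{=}\eta_k^{(0)}/(m_kR_k)$.

The solution in [1] is expressed through two functions of the SNR, defined for $x>b_k\overset{\rm def}{=}g_{k,L}^{1/d_{k,L}}$ by

$$
f_k(x)\overset{\rm def}{=}\frac{1+\sum_{l=1}^{L-1}g_{k,l}x^{-d_{k,l}}}{1-g_{k,L}x^{-d_{k,L}}}, \tag{2}
$$

$$
F_k(x)\overset{\rm def}{=}\frac{x}{\dfrac{\sum_{l=1}^{L-1}d_{k,l}g_{k,l}x^{-d_{k,l}}}{1+\sum_{l=1}^{L-1}g_{k,l}x^{-d_{k,l}}}+\dfrac{d_{k,L}g_{k,L}x^{-d_{k,L}}}{1-g_{k,L}x^{-d_{k,L}}}}-x. \tag{3}
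$$

It also involves the least bandwidth with which a link meets its target at full power. Let $\gamma_k^{(0)}$ be the smallest positive zero of

$$
\mathcal G_k(\gamma)\overset{\rm def}{=}\eta_k\big(\gamma,Q_k^{(0)}/\gamma\big)-\eta_k^{(0)},
$$

and let $\gamma_k^{(0)}=+\infty$ if there is no zero. We check below that this agrees with Eq. (7) of [1].

## 3. OPTIMAL POWER AND BANDWIDTH ALLOCATION FOR FIXED MCSs

The optimization problem of [1] is the following.

**Problem 1.** *Minimize $\sum_{k=1}^K\gamma_kE_k$ over $\gamma_k>0$, $E_k>0$, subject to*

$$
\eta_k(\gamma_k,E_k)\ge\eta_k^{(0)}\quad\forall k, \tag{4a}
$$

$$
\gamma_kE_k\le Q_k^{(0)}\quad\forall k, \tag{4b}
$$

$$
\sum_{k=1}^K\gamma_k\le1. \tag{4c}
$$

We first study a single link and omit its index. With $x=GE$, constraint (4a) says exactly that $x>b$ and $\gamma\ge af(x)$. At SNR $x$ the link therefore needs the bandwidth $af(x)$ and the power $ap(x)/G$, where $p(x)\overset{\rm def}{=}xf(x)$. Expanding the denominator of Eq. (2) gives, for $x>b$,

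$$
f(x)=1+\frac{\sum_{l=1}^{L}g_lx^{-d_l}}{1-g_Lx^{-d_L}}=1+\sum_{l=1}^{L}\sum_{j=0}^{\infty}g_l\,g_L^{\,j}\,x^{-(d_l+jd_L)}. \tag{5}
$$

Every term of the double sum is a positive multiple of $x^{-e}$ with $e\ge1$. Such a term is convex and strictly decreasing. After multiplication by $x$ it is still convex, and strictly so when $e>1$, which is the case for $j\ge1$. Hence *$f$ is convex and strictly decreasing, and $p$ is strictly convex.* Both functions are smooth by Eq. (2). Since $p$ tends to $+\infty$ at both ends of $(b,+\infty)$, it decreases to a unique minimizer $s$ and increases afterwards.

This shape determines $\gamma^{(0)}$. Put $x=GQ^{(0)}/\gamma$. If $x\le b$ then $\mathcal G(\gamma)\le-\eta^{(0)}$, and if $x>b$ then

$$
\mathcal G(\gamma)=mR\left(\frac{GQ^{(0)}}{p(x)}-a\right).
$$

So $\mathcal G$ increases from $-\eta^{(0)}$ to its maximum on $(0,GQ^{(0)}/s]$. If $\mathcal G$ has a zero, the smallest one is its only zero in this interval, which is the definition used in [1]. Thus $\gamma^{(0)}$ is finite iff $ap(s)\le GQ^{(0)}$, and in that case $u\overset{\rm def}{=}GQ^{(0)}/\gamma^{(0)}$ satisfies

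$$
u\ge s,\qquad ap(u)=GQ^{(0)},\qquad \gamma^{(0)}=af(u). \tag{6}
$$

Now let $(\gamma,E)$ satisfy (4a) and (4b), and put $x=GE$. Then $ap(x)\le\gamma x\le GQ^{(0)}$. It follows that $\gamma^{(0)}$ is finite and, since $p$ increases beyond $s$, that

$$
b<x\le u,\qquad \gamma\ge af(x)\ge\gamma^{(0)}. \tag{7}
$$

Conversely, if $\gamma^{(0)}$ is finite and $x\in[s,u]$, then $p(x)\le p(u)$, so the pair $(af(x),x/G)$ satisfies (4a) and (4b). Summing Eq. (7) over the links in one direction, and choosing $x=u$ on every link in the other, proves the feasibility criterion of [1].

**Lemma 1.** *Problem 1 has a feasible point exactly when $S\overset{\rm def}{=}\sum_{k=1}^K\gamma_k^{(0)}\le1$.*

We turn to $F$. By logarithmic differentiation of Eq. (2), the large denominator in Eq. (3) is $-xf'(x)/f(x)$. Therefore

$$
F(x)=-\frac{f(x)}{f'(x)}-x=\frac{p'(x)}{-f'(x)}. \tag{8}
$$

The numerator $p'$ is strictly increasing and vanishes at $s$. The denominator $-f'$ is positive, nonincreasing and tends to $0$ at infinity, because $f$ is convex, strictly decreasing and bounded below. Hence $F$ is negative on $(b,s)$, and increases continuously and strictly from $0$ to $+\infty$ on $[s,+\infty)$. Moreover, for any $t\ge0$,

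$$
\frac{d}{dx}\big[(x+t)f(x)\big]=p'(x)+tf'(x)=-f'(x)\,\big(F(x)-t\big),
$$

which has the sign of $F(x)-t$. This proves the next lemma.

**Lemma 2.** *The inverse $F^{-1}:[0,+\infty)\to[s,+\infty)$ is well defined, continuous, strictly increasing and onto. For $t\ge0$, the function $(x+t)f(x)$ is strictly decreasing on $(b,F^{-1}(t)]$ and strictly increasing on $[F^{-1}(t),+\infty)$.*

We now restore the link indices and assume $S\le1$. For a bandwidth price $\Lambda\ge0$, define

$$
x_k(\Lambda)\overset{\rm def}{=}\min\big\{F_k^{-1}(G_k\Lambda),\,u_k\big\}\in[s_k,u_k],\qquad
\Gamma(\Lambda)\overset{\rm def}{=}\sum_{k=1}^Ka_kf_k\big(x_k(\Lambda)\big). \tag{9}
$$

By Lemma 2, $x_k(\Lambda)$ is the unique minimizer of $(x+G_k\Lambda)f_k(x)$ on $(b_k,u_k]$. Since $u_k\ge s_k$, the links with $F_k^{-1}(G_k\Lambda)>u_k$ are those of

$$
\mathcal B(\Lambda)\overset{\rm def}{=}\Big\{k\ \Big|\ G_k\Lambda>F_k\big(G_kQ_k^{(0)}/\gamma_k^{(0)}\big)\Big\}.
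$$

By Eq. (6), each of them contributes $\gamma_k^{(0)}$ to $\Gamma(\Lambda)$. Our $\Gamma$ is thus the function in Eq. (19) of [1].

To choose the price, put $\bar\Lambda\overset{\rm def}{=}\max_kF_k(u_k)/G_k\ge0$. Every $x_k(\cdot)$ is continuous and nondecreasing, and it is strictly increasing until it reaches $u_k$. The last one to reach its bound does so at $\bar\Lambda$. So $\Gamma$ is continuous, strictly decreasing on $[0,\bar\Lambda]$, and equal to $S$ on $[\bar\Lambda,+\infty)$.

If $\Gamma(0)\le1$, take $\lambda=0$. Otherwise the intermediate value theorem gives $\lambda>0$ with $\Gamma(\lambda)=1$. This root is unique when $S<1$, and the roots form the interval $[\bar\Lambda,+\infty)$ when $S=1$. In all cases,

$$
\Gamma(\lambda)\le1\qquad\text{and}\qquad\lambda\,\Gamma(\lambda)=\lambda. \tag{10}
$$

Set $x_k^*=x_k(\lambda)$, $E_k^*=x_k^*/G_k$ and $\gamma_k^*=a_kf_k(x_k^*)$. This allocation satisfies (4a) and (4b) because $x_k^*\in[s_k,u_k]$, and it satisfies (4c) by Eq. (10).

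It remains to compare it, as in [5], with an arbitrary feasible allocation $\{\gamma_k,E_k\}$. Write $x_k=G_kE_k$. Eq. (7) and the minimizing property of $x_k^*$ give

$$
\gamma_k(E_k+\lambda)\ \ge\ \frac{a_k}{G_k}(x_k+G_k\lambda)f_k(x_k)\ \ge\ \frac{a_k}{G_k}(x_k^*+G_k\lambda)f_k(x_k^*)\ =\ \gamma_k^*(E_k^*+\lambda). \tag{11}
$$

Summing over $k$ and using Eq. (10) and (4c), we get

$$
\sum_{k=1}^K\gamma_kE_k-\sum_{k=1}^K\gamma_k^*E_k^*\ \ge\ \lambda\Big(1-\sum_{k=1}^K\gamma_k\Big)\ \ge\ 0.
$$

If the two total powers are equal, both inequalities in Eq. (11) are equalities for every $k$. The second forces $x_k=x_k^*$, and the first then forces $\gamma_k=\gamma_k^*$. This completes the proof of the theorem, which we state in the notation of [1].

**Theorem 1.** *Assume $\sum_{k=1}^K\gamma_k^{(0)}\le1$. Let $\lambda=0$ if $\Gamma(0)\le1$. Otherwise the equation $\Gamma(\Lambda)=1$ has a positive solution, and we let $\lambda$ be any such solution. Then Problem 1 has exactly one optimal allocation, namely*

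$$
\gamma_k=\gamma_k^{(0)},\qquad E_k=\frac{Q_k^{(0)}}{\gamma_k^{(0)}}\qquad\text{for }k\in\mathcal B(\lambda),
$$

$$
E_k=\frac{1}{G_k}F_k^{-1}(G_k\lambda),\qquad\gamma_k=\frac{\eta_k^{(0)}}{m_kR_k}f_k(G_kE_k)\qquad\text{for }k\notin\mathcal B(\lambda).
$$

*When $\Gamma(0)>1$, the solution $\lambda$ is unique if $\sum_k\gamma_k^{(0)}<1$. If instead $\sum_k\gamma_k^{(0)}=1$, the solutions are all the $\lambda\ge\bar\Lambda$, and they give the same allocation.*

The last sentence is the only departure from the statement in [1], which asserts that $\lambda$ is unique in both cases. Section 4 shows that this correction is necessary.

The bound $d_{k,l}\ge1$ is part of the model, but the proof adapts to any positive exponents. By Eq. (5), $f$ and $p$ then have the same convexity properties as functions of $\log x$. One replaces $p'$ and $-f'$ in Eq. (8) by $xp'$ and $-xf'$, which leaves their ratio unchanged.

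## 4. NUMERICAL EXAMPLE

Consider $K=2$ links and $L=2$ transmissions, with $d_{k,1}=1$, $d_{k,2}=2$, $g_{k,1}=g_{k,2}=G_k=1$ and $a_k=1/3$. Then

$$
f_k(x)=\frac{x}{x-1},\qquad s_k=2,\qquad F_k(x)=x(x-2),\qquad\Gamma(0)=\frac43
$$

for any feasible power limits.

With $Q_1^{(0)}=25/18$ and $Q_2^{(0)}=25/12$, Eq. (6) gives $u_1=5/2$, $u_2=5$ and $S=35/36$. The unique price is $\lambda=8$, and $\mathcal B(\lambda)=\{1\}$. The optimal allocation is $(\gamma_1,E_1)=(5/9,5/2)$ and $(\gamma_2,E_2)=(4/9,4)$.

With $Q_1^{(0)}=Q_2^{(0)}=3/2$, we get $u_k=3$ and $\gamma_k^{(0)}=1/2$, so $S=1$. Now $\Gamma(\Lambda)=1$ for every $\Lambda\ge3$. The price is not unique, but each of these prices gives $(\gamma_k,E_k)=(1/2,3)$.

## 5. CONCLUSION

We gave a self-contained proof of the optimal allocation of [1] for fixed MCSs and power-law error bounds. The series (5) makes the bandwidth and the power of each link convex in its SNR. This yields the feasibility test and the monotonicity of $F_k^{-1}$, and turns each power limit into an SNR bound. Optimality and uniqueness of the allocation then follow by summing the single inequality (11) over the links.

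## 6. REFERENCES

[1] N. Ksairi, P. Ciblat, and C. J. Le Martret, "Optimal resource allocation for Type-II HARQ based OFDMA ad hoc networks under individual rate and power constraints," in IEEE ICASSP, May 2014.

[2] S. Marcille, P. Ciblat, and C. J. Le Martret, "Resource allocation for Type-I HARQ based wireless ad hoc networks," IEEE Wireless Commun. Letters, vol. 1, no. 6, pp. 597-600, 2012.

[3] N. Ksairi, P. Ciblat, and C. J. Le Martret, "Optimal resource allocation for Type-II-HARQ-based OFDMA ad hoc networks," in IEEE GlobalSIP, Dec. 2013.

[4] N. Ksairi, P. Ciblat, and C. J. Le Martret, "Near-optimal resource allocation for Type-II HARQ based OFDMA networks under rate and power constraints," IEEE Trans. Wireless Commun., vol. 13, no. 10, pp. 5621-5634, 2014.

[5] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," Operations Research, vol. 11, no. 3, pp. 399-417, 1963.

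[6] M. Patriksson, "A survey on the continuous nonlinear resource allocation problem," European J. Oper. Res., vol. 185, no. 1, pp. 1-46, 2008.

[7] A. A. D'Amico, L. Sanguinetti, and D. P. Palomar, "Convex separable problems with linear and box constraints in signal processing and communications," arXiv:1407.4477, 2014.

[8] A. Mahmood, M. M. A. Hossain, and M. Gidlund, "Cross-layer optimization of wireless links under reliability and energy constraints," arXiv:1705.01774, 2017.
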